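# When Examples Can Replace Tasks: The Minimax Error of Few-Shot Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A few-shot meta-learner typically observes $n$ tasks with $\tilde m$ examples each, and must then solve a new task from $m\ll\tilde m$ examples. PAC-Bayesian bounds for this regime divide the complexity of the shared knowledge by $n$ alone, while bounds that divide it by $n\tilde m$ assume diverse tasks. We determine what large observed tasks are worth when tasks are simply drawn i.i.d. For every nontrivial family of binary hypothesis spaces, we characterize the noise-free minimax transfer error, up to logarithmic factors, as a function of $n$, $\tilde m$, $m$ and the overlap between the input distributions. The answer is the largest density of a shattered set in a task-by-input table too big for the data to cover. Consequently there are only two requirements: enough tasks, and enough examples in total. A PAC-Bayesian meta-learner with an entropy bonus on unlabeled inputs attains the rate, and its guarantee extends to noisy tasks.

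## 1 Introduction

Meta-learning uses a collection of observed tasks to make a future task learnable from little data [6]. Its two resources rarely cost the same. Further examples of an existing task are often cheap, whereas a new task has to be found and curated. It is therefore natural to ask how far one resource can stand in for the other.

The first PAC-Bayesian analyses [17, 4, 19] draw observed and target sample sizes from the same distribution. Ding, Chen, Levinboim, Goodman and Soricut [9] pointed out that in practice $\tilde m\gg m$, and asked how to benefit from the additional examples. Their bounds have within-task terms that shrink with $\tilde m$. However, the complexity of the shared knowledge still appears divided by $n$ only, so a large model still calls for a large number of tasks. Maurer et al. [16] observed that some such term is unavoidable, since every task could be supported on a single point. Du et al. [10] and Tripuraneni et al. [21] pool all $n\tilde m$ examples in shared-representation models, but replace i.i.d. tasks with a diversity assumption.

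For general families of hypothesis spaces, the closest work is by Aliakbarpour et al. [1]. They characterize distribution-free multi-task learning by a VC dimension, and give reductions between multi-task learning and meta-learning. Alon et al. [2] describe empirical risk minimization over finite families when one resource tends to infinity, with constants that depend on the family. Yang et al. [22] estimate a prior over a VC class when all tasks share one input distribution. To our knowledge, no earlier result determines the transfer error of an arbitrary family in terms of all three sample sizes and the overlap between tasks.

Section 3 gives such a result. We call the tasks $\kappa$-overlapping if their input densities are at most $\kappa$ times a reference distribution. This covers the range from a common input distribution to disjoint supports. Theorem 2 expresses the minimax error through one combinatorial quantity. It implies that once $n$ passes a threshold, only the total $n\tilde m$ matters. It also implies that when $\kappa\ge n$, examples beyond the first $m$ of each task are worth at most logarithmic factors.

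Section 4 presents the meta-learner, whose analysis has two parts. Theorem 3 is a PAC-Bayesian oracle inequality in which the hyper-posterior divergence is divided by $n\tilde m$ and appears nowhere else. Theorem 4 is a covering theorem for tuples of hypotheses, proved by passing information from a few long tasks to many short ones. Section 5 evaluates the characterization on three families. For a ReLU backbone with $W$ weights and linear heads on $r$ features, it gives error $\tilde O(W/(n\tilde m)+\kappa r/n+r/m)$ without task diversity.

## 2 Preliminaries

We mostly use the notation of [9]. Logarithms are natural unless marked, and we make the usual measurability assumptions.

**PAC-Bayes for supervised learning.** A task $D$ is a distribution of examples $z=(x,y)$, with input marginal $D_X$ on $\mathcal X$. A hypothesis $h$ maps $\mathcal X$ to a fixed finite set of predictions. Its loss $\ell(h,z)\in[0,1]$ is a function of $h(x)$ and $y$. We write $L(h,D)$ for the expected loss and $\hat L(h,S)$ for the average loss on a sample $S$. Both extend to distributions over hypotheses by averaging.

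**Theorem 1 (Catoni [8], in expectation).** *Let $S\sim D^{\tilde m}$ and $\eta>0$. If the prior $P$ does not depend on $S$, then every posterior $Q=Q(S)$ satisfies*
$$(1-e^{-\eta})\,\mathbb E L(Q,D)\le \eta\,\mathbb E\hat L(Q,S)+\frac1{\tilde m}\,\mathbb E\,\mathrm{KL}(Q\|P).$$

This follows from the Donsker–Varadhan inequality and $\mathbb E_z e^{-\eta\ell(h,z)}\le \exp(-(1-e^{-\eta})L(h,D))$.

**PAC-Bayes for meta-learning.** Tasks $D_1,\dots,D_n$ and a target task $D$ are drawn independently from an environment $T$. The learner receives $S_i\sim D_i^{\tilde m}$ and $S\sim D^m$, where $1\le m\le\tilde m$. Its *transfer error* is its expected loss on a fresh example from $D$, averaged over all these draws.

A PAC-Bayesian meta-learner turns a hyper-prior $\mathcal P$ into a hyper-posterior $\mathcal Q$, draws a prior $P\sim\mathcal Q$, and runs a base learner $Q(S,P)$. Let $\hat R(\mathcal Q)=\mathbb E_{P\sim\mathcal Q}\frac1n\sum_i\hat L(Q(S_i,P),S_i)$. Theorem 3 of [9] bounds the target risk of $\mathcal Q$ by
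$$\hat R(\mathcal Q)+\Big(\frac1\lambda+\frac1{n\beta}\Big)\mathrm{KL}(\mathcal Q\|\mathcal P)+\frac1{n\beta}\sum_{i=1}^n\mathbb E_{P\sim\mathcal Q}\mathrm{KL}(Q(S_i,P)\|P)+C+\Delta_\lambda. \tag{1}$$
Here $\lambda\propto n$ and $\beta\propto\tilde m$, the term $C$ collects moment and confidence terms, and $\Delta_\lambda$ is a penalty for $\tilde m\ne m$. Their Theorem 4 removes $\Delta_\lambda$ by training the base learner on subsamples of size $m$. Both bounds retain $\mathrm{KL}(\mathcal Q\|\mathcal P)/\lambda$. We use (1) only for comparison.

**Meta-classes and overlap.** Following [6], a *meta-class* $\mathbb H$ is a family of nonempty hypothesis spaces, for instance one space for each backbone. The benchmark is
$$\mathrm{opt}(T)=\inf_{H\in\mathbb H}\mathbb E_{D\sim T}\inf_{h\in H}L(h,D).$$
In binary classification with the 0–1 loss, $T$ is *realizable* if there is one $H\in\mathbb H$ such that almost every task is labeled by a member of $H$. The meta-class is *nontrivial* if some $H$ contains two hypotheses that agree on one input and disagree on another.

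Let $\mu$ be a distribution on $\mathcal X$ and $\kappa$ a positive integer. The environment is *$\kappa$-overlapping* if $D_X\le\kappa\mu$ for almost every task. This is the smoothness condition of [12]. If each task uses $w$ out of $K$ equally likely image classes, one may take $\kappa=\lceil K/w\rceil$.

We count labeled examples only, and let the learner know $\mu$ and $\kappa$, but not the marginals $D_X$. Appendix A.5 replaces knowledge of $\mu$ by an unlabeled sample in the realizable case. The quantity of interest is
$$\varepsilon_\kappa(n,\tilde m,m)=\sup_\mu\ \inf_{\text{learner}}\ \sup_T\ (\text{transfer error}),$$
where $T$ ranges over realizable $\kappa$-overlapping environments. The learner is unrestricted and may be randomized.

## 3 The Value of Large Observed Tasks

### 3.1 A Characterization of the Minimax Error

Let $\mathbb H^{(j)}=\bigcup_{H\in\mathbb H}H^j$ be the set of $j$-tuples taken from a common space. A tuple $g\in\mathbb H^{(j)}$ and inputs $X=(x_1,\dots,x_N)$ define a $j\times N$ *table* $g_X=(g_i(x_t))_{i,t}$. Its rows are tasks and its columns are inputs. Define
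$$\Lambda(j,N)=\max_{X\in\mathcal X^N}\log\big|\{g_X:g\in\mathbb H^{(j)}\}\big|.$$

For binary hypotheses, a set of cells $E\subseteq[j]\times[N]$ is *shattered* if, for some $X$, the tables $g_X$ show all $2^{|E|}$ patterns on $E$. Let $d(j,N)$ be the largest size of such a set. As $N\to\infty$ this becomes the multi-task VC dimension of [1]. Limiting the number of columns is how overlap enters.

A $\kappa$-overlapping task can put all its mass on $k$ out of $\kappa k$ equally likely inputs. This suggests the *shattering density*
$$\rho(j,k)=\min\Big\{1,\ \frac{d(j,\kappa k)}{jk}\Big\}.$$
It is nonincreasing in both arguments, as one sees by keeping the fullest rows or columns of a shattered set.

The target sample cannot cover such a task if $k\ge m$. The observed samples cannot cover the table if it has at least $n$ tasks, or at least $n\tilde m$ task–input pairs. We therefore set
$$\rho^*=\max\{\rho(j,k):\ k\ge m,\ \text{and } j\ge n\text{ or }jk\ge n\tilde m\}. \tag{2}$$
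By monotonicity, the maximum is attained at $(n,m)$ or at some $(j,\lceil n\tilde m/j\rceil)$ with $j\le n$. The main theorem says that these are the only obstructions to meta-learning (proof in Appendices A.3 and A.4).

**Theorem 2.** *For every nontrivial binary meta-class, every $\kappa\ge2$, and all $n\ge1$ and $\tilde m\ge m\ge1$,*
$$\frac{\rho^*}{400}\ \le\ \varepsilon_\kappa(n,\tilde m,m)\ \le\ 66\,\log_2(4n)\,\log(e\kappa m)\,\rho^*.$$
*The upper bound also holds for $\kappa=1$.*

The constants are universal, and the logarithms do not depend on the meta-class or on $\tilde m$.

### 3.2 Exchanging Tasks for Examples

Fix $m$, $\kappa$ and a level $\epsilon\in(0,1)$. Define a task threshold and an example threshold, either of which may be infinite:
$$n_0=\min\{j:\rho(j,m)\le\epsilon\},\qquad M_0=\sup\{jk:k\ge m,\ \rho(j,k)>\epsilon\},$$
with $\sup\emptyset=0$. By (2) and monotonicity, $\rho^*\le\epsilon$ holds exactly when $n\ge n_0$ and $n\tilde m>M_0$.

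**Corollary 1.** *In the setting of Theorem 2, if $n\ge n_0$ and $n\tilde m>M_0$, then $\varepsilon_\kappa\le66\log_2(4n)\log(e\kappa m)\,\epsilon$. If either condition fails, then $\varepsilon_\kappa>\epsilon/400$.*

Above $n_0$, doubling the size of the observed tasks counts as much as doubling their number. Below $n_0$, no size is sufficient. Without overlap, only the task threshold binds.

**Corollary 2.** *If $\kappa\ge n$, then $\rho^*=\rho(n,m)$ for every $\tilde m\ge m$.*

To see this, take a pair in (2) with $j\le n$ and $jk\ge n\tilde m$. It has a shattered set of at least $\rho(j,k)\,nm$ cells. Any $nm$ or fewer cells occupy at most $nm\le\kappa m$ columns, so $\rho(n,m)\ge\rho(j,k)$. Pairs with $j\ge n$ are covered by monotonicity.

Thus the obstruction in [16] extends to every nontrivial meta-class, in line with the distribution-free reductions of [1]. Beyond logarithmic factors, a worst-case gain from $\tilde m\gg m$ requires tasks to share inputs.

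## 4 A PAC-Bayesian Meta-Learner for Large Observed Tasks

This section allows any loss in $[0,1]$, any finite prediction set and any $\kappa\ge1$. It does not assume realizability.

Fix a finite set $G\subseteq\mathbb H^{(n)}$, a distribution $\pi$ with support $G$, and $\eta>0$. For a distribution $\Pi$ on $G$, let $\Pi_X$ be the law of the table $g_X$ when $g\sim\Pi$, and let $\mathrm{Ent}$ denote entropy. For $i=0,\dots,n$, let $\Pi_i$ minimize
$$F_i(\Pi)=\eta\sum_{t\le i}\mathbb E_{g\sim\Pi}\hat L(g_t,S_t)+\frac1{\tilde m}\mathrm{KL}(\Pi\|\pi)-\frac2m\,\mathbb E_{X\sim\mu^{\kappa m}}\mathrm{Ent}(\Pi_X). \tag{3}$$
The first two terms are a standard PAC-Bayesian objective, scaled for $\tilde m$ examples. The third rewards uncertainty about predictions on unlabeled inputs, and is scaled for $m$ examples.

**Meta-learner.** Let $P_i$ be the law of $g_i$ under $\Pi_{i-1}$. Output the uniform hyper-posterior on $P_1,\dots,P_n$.

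**Base learner.** Given $P$ and $S=(z_1,\dots,z_m)$, draw $t$ uniformly from $\{0,\dots,m-1\}$ and output the Gibbs posterior
$$Q^t(h)\propto P(h)\exp\Big(-\gamma\sum_{s\le t}\ell(h,z_s)\Big),\qquad \gamma=1-e^{-\eta}.$$

The base learner is the usual progressive Gibbs rule. Averaging over a sequence of tasks follows [3], and regularizing a meta-learned prior at random inputs appears in [18]. The contribution here is the following guarantee for the combined objective (proof in Appendix A.1).

**Theorem 3.** *In every $\kappa$-overlapping environment, the transfer error of this learner is at most*
$$(1+2\eta)\left\{\mathbb E\min_\Pi\left[\frac1n\sum_{i=1}^n\mathbb E_{g\sim\Pi}\hat L(g_i,S_i)+\frac{\mathrm{KL}(\Pi\|\pi)}{\eta\,n\tilde m}\right]+\frac{2\Lambda(n,\kappa m)}{\eta\,nm}\right\}.$$

To compare with (1), let $\mathcal P$ be a finitely supported hyper-prior, each of whose priors is supported on a finite subset of one $H\in\mathbb H$. Take $\pi=\mathbb E_{P\sim\mathcal P}P^{\otimes n}$ and $\Pi=\mathbb E_{P\sim\mathcal Q}\bigotimes_iQ(S_i,P)$. With $\beta=\eta\tilde m$, data processing and the chain rule bound the minimum by
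$$\hat R(\mathcal Q)+\frac1{n\beta}\Big(\mathrm{KL}(\mathcal Q\|\mathcal P)+\sum_{i=1}^n\mathbb E_{P\sim\mathcal Q}\mathrm{KL}(Q(S_i,P)\|P)\Big)$$
for every hyper-posterior and base learner. Both $\mathrm{KL}(\mathcal Q\|\mathcal P)/\lambda$ and $\Delta_\lambda$ have been replaced by a term that counts tables with only $\kappa m$ columns. Theorem 3 is an oracle inequality: it bounds the error of the new learner, and does not certify $\mathcal Q$ itself.

It remains to choose $G$. As in learning with a known input distribution [7], we use a cover, here for the distance
$$\mathrm{dist}(g,g')=\frac1n\sum_{i=1}^n\mu\{x:g_i(x)\ne g_i'(x)\}.$$
The usual bound through the multi-task VC dimension can be vacuous even when $\rho^*$ is small (Section 5.3). The next theorem uses only tables of the shapes in (2). Put
$$q=\lceil\log_2n\rceil,\qquad V=\sum_{s=0}^q\Lambda\big(2^s,\ \kappa\,2^{q-s}\tilde m\big).$$

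**Theorem 4.** *For every $\mu$ there is a set $G\subseteq\mathbb H^{(n)}$ with $\log|G|\le4V$ such that every tuple in $\mathbb H^{(n)}$ is within distance $6V/(\kappa n\tilde m)$ of $G$.*

The proof is in Appendix A.2. Taking $\pi$ uniform on this cover gives the final guarantee (proof in Appendix A.3).

**Theorem 5.** *Let*
$$\Gamma=\frac{10V}{n\tilde m}+\frac{2\Lambda(n,\kappa m)}{nm}.$$
*For $\eta\in(0,1]$ and every $\kappa$-overlapping environment, the transfer error is at most $(1+2\eta)(\mathrm{opt}(T)+\Gamma/\eta)$.*

The choice $\eta=1$ gives error $3\Gamma$ in the realizable case. If $0<\Gamma\le1$, the choice $\eta=\sqrt\Gamma$ gives $\mathrm{opt}(T)+5\sqrt\Gamma$. For noisy binary tasks, under the assumptions of Theorem 2, the minimax excess error therefore lies between $\rho^*/400$ and $\tilde O(\sqrt{\rho^*})$.

## 5 Examples

We compute $\rho^*$ for three meta-classes. The derivations are in Appendix B, and Theorem 2 turns each estimate into a statement about the minimax error.

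### 5.1 Shared Representations

For a feature map $\phi:\mathcal X\to\mathbb R^r$, let $H_\phi=\{x\mapsto\mathbf 1[\langle w,\phi(x)\rangle>0]:w\in\mathbb R^r\}$.

**Corollary 3.** *If $\phi$ ranges over a ReLU architecture of constant depth with $W$ weights, then*
$$\rho^*=\tilde O\Big(\frac W{n\tilde m}+\frac{\kappa r}n+\frac rm\Big).$$
*If $\phi$ ranges over linear maps $\mathbb R^p\to\mathbb R^r$ and $r\le\min\{p,n\}$, then*
$$\rho^*=\Theta\Big(\min\Big\{1,\ \frac{pr}{n\tilde m}+\frac rn\min\Big\{\kappa,\frac pm\Big\}+\frac rm\Big\}\Big).$$

The first and last terms have the form obtained for regression in [10] under task diversity. The middle term is the cost of dropping that assumption, and the linear case shows that it cannot be removed.

### 5.2 Arbitrary VC Families

Under overlap, the meta-class needs no parametrization at all.

**Corollary 4.** *Suppose that each $H\in\mathbb H$ has VC dimension at most $v$, and that their union has VC dimension at most $v'$. Let $n_1=(2\kappa/\epsilon)^{v+1}$. If $m\ge v/\epsilon$, $n\ge n_1$ and $n\tilde m\ge n_1v'/\epsilon$, then $\rho^*\le2\epsilon$.*

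The dimension $v'$ affects only the total number of examples. It may be far larger than $\tilde m$.

### 5.3 Disjoint Sets

Let $\mathbb H$ consist of all families of indicators of pairwise disjoint subsets of $\mathbb N$, each subset having at most $b$ elements.

**Corollary 5.** *If $b=\tilde m$ and $\kappa\le n$, then $\rho^*=\Theta(\sqrt{\kappa/n}+1/m)$.*

Here the multi-task VC dimension equals the total sample size $n\tilde m$, so it gives no guarantee. Learning is nevertheless possible, at a square-root rate in $n$ even without noise. The square-root term comes from tables with about $\sqrt{\kappa n}$ rows. Intermediate shapes in (2) are therefore needed.

## 6 Discussion

Ding et al. [9] asked how to use observed tasks that are much larger than the target task. For noise-free binary classification, Theorem 2 gives their minimax value for every nontrivial meta-class, up to logarithms. A certain number of tasks is indispensable, and it grows as the tasks share fewer inputs. Beyond that number, examples can be pooled across tasks.

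Several limitations remain. The objective (3) is convex but usually has exponentially many variables, so the results are statistical and make no claim of efficiency. The learner uses $\mu$ or a polynomially large unlabeled sample, and we have not shown that the inputs of the labeled examples suffice. The lower bound requires $\kappa\ge2$. With label noise, $\rho^*$ determines the minimax excess error only up to a square root and logarithms.

## A Proofs

### A.1 Proof of Theorem 3

For a distribution $P$ over hypotheses, let $P_X$ be the law of its predictions on $X$. Let $R(P,D)$ be the expected loss of the base learner on task $D$ with prior $P$ and $m$ examples.

**Lemma 1.** *If $D_X\le\kappa\mu$, then for all finitely supported $P$ and $Q$,*
$$(1-e^{-\gamma})R(P,D)\le\gamma L(Q,D)+\frac2m\,\mathbb E_{X\sim\mu^{\kappa m}}\mathrm{KL}(Q_X\|P_X).$$

*Proof.* Draw $z_1,\dots,z_m$ from $D$, with inputs $X'$. Put $Z_t=\mathbb E_{h\sim P}\exp(-\gamma\sum_{s\le t}\ell(h,z_s))$. Since $e^{-\gamma a}\le1-(1-e^{-\gamma})a$ on $[0,1]$,
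$$-\log(Z_t/Z_{t-1})\ge(1-e^{-\gamma})\,\ell(Q^{t-1},z_t).$$
The quantity $Z_m$ depends on $P$ only through $P_{X'}$. Summing over $t$ and applying the Donsker–Varadhan inequality to $P_{X'}$ gives
$$(1-e^{-\gamma})\sum_{t=1}^m\ell(Q^{t-1},z_t)\le-\log Z_m\le\gamma\sum_{t=1}^m\ell(Q,z_t)+\mathrm{KL}(Q_{X'}\|P_{X'}).$$
Take expectations and divide by $m$. It remains to show that
$$\mathbb E\,\mathrm{KL}(Q_{X'}\|P_{X'})\le2\,\mathbb E\,\mathrm{KL}(Q_X\|P_X).$$

We use rejection sampling, as in [12]. Accept each coordinate $x$ of $X\sim\mu^{\kappa m}$ independently with probability $\kappa^{-1}(dD_X/d\mu)(x)$. The number accepted is binomial with integer mean $m$. An integer mean of a binomial law is also a median [14], so at least $m$ coordinates are accepted with probability at least $1/2$.

Conditionally on this event, the first $m$ accepted coordinates have law $D_X^m$. Restricting predictions to them cannot increase the divergence. Off the event, the divergence is nonnegative. This proves the inequality. ∎

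Each $F_i$ is continuous and strictly convex on the simplex over $G$, so it has a unique minimizer. The minimizer has full support. Indeed, on the segment from a boundary point toward $\pi$, the KL term has initial slope $-\infty$. The other terms are finite and convex, so their slopes are bounded above.

The expectation over $X$ in (3) is a finite mixture, because $X$ matters only through the partition of $G$ that it induces. Thus $F_{i-1}$ is differentiable at $\Pi_{i-1}$, and its derivative along the simplex vanishes there. The increase from this minimizer is then the Bregman divergence of $F_{i-1}$:
$$F_{i-1}(\Pi)-F_{i-1}(\Pi_{i-1})=\frac1{\tilde m}\mathrm{KL}(\Pi\|\Pi_{i-1})+\frac2m\mathbb E_X\mathrm{KL}\big(\Pi_X\|(\Pi_{i-1})_X\big).$$

Let $Q_i$ be the law of $g_i$ under $\Pi_i$. Set $\Pi=\Pi_i$, add the loss on task $i$, and apply data processing to both divergences:
$$F_i(\Pi_i)-F_{i-1}(\Pi_{i-1})\ge\eta\hat L(Q_i,S_i)+\frac1{\tilde m}\mathrm{KL}(Q_i\|P_i)+\frac2m\mathbb E_X\mathrm{KL}\big((Q_i)_X\|(P_i)_X\big).$$

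The prior $P_i$ depends only on $S_1,\dots,S_{i-1}$. By Theorem 1, applied conditionally on these samples and $D_i$, the first two terms have expectation at least $\gamma\,\mathbb EL(Q_i,D_i)$. Lemma 1, applied to each realization of $(P_i,Q_i,D_i)$, now yields
$$(1-e^{-\gamma})\,\mathbb ER(P_i,D_i)\le\mathbb E\big[F_i(\Pi_i)-F_{i-1}(\Pi_{i-1})\big].$$

Both $D_i$ and the target task are independent of $P_i$ and have law $T$. Hence the transfer error equals $\frac1n\sum_i\mathbb ER(P_i,D_i)$. By telescoping, it is at most
$$\frac{\mathbb E[F_n(\Pi_n)-F_0(\Pi_0)]}{n(1-e^{-\gamma})}.$$

Since $0\le\mathrm{Ent}(\Pi_X)\le\Lambda(n,\kappa m)$, we have $F_0(\Pi_0)\ge-2\Lambda(n,\kappa m)/m$. For the same reason, $F_n(\Pi_n)$ is at most the minimum of the first two terms of (3). Finally, using $1/(1-e^{-a})\le1+1/a$ twice gives
$$\frac1{1-e^{-\gamma}}\le1+\frac1\gamma\le\frac{1+2\eta}\eta.$$
This proves the theorem. ∎

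### A.2 Proof of Theorem 4

If $V=0$, all hypotheses coincide and the claim is immediate. Otherwise $V\ge\log2$. Put $\delta=6V/(\kappa n\tilde m)$. We show that every finite $G\subseteq\mathbb H^{(n)}$ with pairwise distances greater than $\delta$ has $\log|G|\le4V$. A largest such set is then the required cover.

As in Haussler's packing argument [13], draw $g$ uniformly from $G$ and try to recover it from a limited amount of information. A *fresh row* is an independent uniform index in $[n]$, and a *fresh column* is an independent draw from $\mu$. All entropies and mutual informations below are conditioned on all rows and columns drawn.

Write $N_s=\kappa2^{q-s}\tilde m$ and $\Lambda_s=\Lambda(2^s,N_s)$. For $s<q$, let $A^s$ be the table of $g$ on $2^s$ fresh rows and $N_s$ fresh columns. Let $A^q$ be its table on all $n$ rows and $N_q$ fresh columns. Tuples may repeat hypotheses and $n\le2^q$, so $A=(A^0,\dots,A^q)$ satisfies
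$$\mathrm{Ent}(A)\le\sum_{s=0}^q\Lambda_s=V. \tag{4}$$

For a fresh row $I$, a fresh column $x$ and $N_s$ fresh columns $X$, define
$$u_s=\mathrm{Ent}\big(g_I(x)\mid g_I(X),A^{<s}\big).$$
Expand the entropy of $g_I(X)$ by the chain rule. Each term conditions on fewer than $N_s$ columns of row $I$, and so is at least $u_s$. Therefore
$$N_su_s\le\mathrm{Ent}\big(g_I(X)\mid A^{<s}\big). \tag{5}$$
In particular, $u_0\le\Lambda_0/N_0$.

**From one level to the next.** Fix $s<q$ and write $J=2^s$. Let $A_1,\dots,A_J$ be the rows of $A^s$, with indices $I_1,\dots,I_J$. Draw $N_{s+1}$ fresh columns $X'$, and put $B_a=g_{I_a}(X')$ and $B=(B_1,\dots,B_J)$. For each $a$,
$$\begin{aligned}
N_{s+1}u_{s+1}&\le\mathrm{Ent}\big(g_I(X')\mid A^{<s},A_{<a}\big)\\
&=\mathrm{Ent}\big(B_a\mid A^{<s},A_{<a}\big)\\
&=\mathrm{Ent}\big(B_a\mid A^{<s},A_{\le a}\big)+\mathrm I\big(B_a;A_a\mid A^{<s},A_{<a}\big)\\
&\le N_{s+1}u_s+\mathrm I\big(B;A_a\mid A^{<s},A_{<a}\big).
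\end{aligned}$$
The first line is (5) at level $s+1$, with some conditioning removed. The second holds because neither $I$ nor $I_a$ was used to form $(A^{<s},A_{<a})$. The last uses that each entry of $B_a$ has entropy exactly $u_s$ given $(A^{<s},A_a)$.

By the chain rule, the information terms in the last line sum over $a$ to at most $\mathrm{Ent}(B)\le\Lambda(J,N_{s+1})\le\Lambda_s$. Since $JN_{s+1}=N_0/2$, summing over $a$ gives
$$u_{s+1}\le u_s+2\Lambda_s/N_0.$$
Consequently $u_q\le3V/N_0\le\delta/2$. The table $A^q$ contains every row on $N_q$ fresh columns, so
$$\mathrm{Ent}(g_I(x)\mid A)\le u_q\le\delta/2. \tag{6}$$

**Recovering $g$.** Draw $g'$ independently from the conditional law of $g$ given $A$ and its rows and columns. Every probability vector satisfies $\sum_ap_a(1-p_a)\le-\sum_ap_a\log p_a$. Thus (6) gives $\mathbb E\,\mathrm{dist}(g,g')\le\delta/2$, and separation gives $\Pr(g\ne g')\le1/2$. By (4) and Fano's inequality,
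$$\log|G|-V\le\mathrm{Ent}(g\mid A)\le\log2+\tfrac12\log|G|.$$
Hence $\log|G|\le2V+2\log2\le4V$. ∎

### A.3 Proof of Theorem 5 and of the Upper Bound in Theorem 2

Let $G$ be the cover from Theorem 4 and let $\pi$ be uniform on it. Given $D_1,\dots,D_n$, choose $g^*\in G$ to minimize $\sum_iL(g_i,D_i)$. By overlap, any two tuples $g$ and $h$ satisfy
$$\frac1n\sum_i|L(g_i,D_i)-L(h_i,D_i)|\le\kappa\,\mathrm{dist}(g,h).$$
So for every $H\in\mathbb H$,
$$\frac1n\sum_iL(g_i^*,D_i)\le\frac1n\sum_i\inf_{h\in H}L(h,D_i)+\frac{6V}{n\tilde m}.$$

In Theorem 3, take $\Pi$ to be the point mass at $g^*$. Its divergence from $\pi$ is at most $4V$. Its expected empirical loss equals its expected true loss, because $g^*$ depends only on the tasks. The transfer error is therefore at most
$$(1+2\eta)\Big(\mathrm{opt}(T)+\frac{6V}{n\tilde m}+\frac{4V}{\eta n\tilde m}+\frac{2\Lambda(n,\kappa m)}{\eta nm}\Big).$$
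Since $\eta\le1$, this proves Theorem 5.

For Theorem 2 we may assume $\rho^*<1$. By nontriviality one entire column is shattered, so $\rho^*\ge\rho(n,m)\ge1/m$.

The Sauer–Shelah lemma bounds the number of patterns on $K$ points, for VC dimension at most $d$ with $1\le d\le K$, by $(eK/d)^d$. The function $a\log(e\kappa/a)$ increases on $(0,1]$. Hence every pair in (2) satisfies
$$\Lambda(j,\kappa k)\le jk\,\psi,\qquad\text{where }\psi=\rho^*\log(e\kappa m).$$
This applies to $(n,m)$ and to each $(2^s,2^{q-s}\tilde m)$. Since $2^q<2n$,
$$\Gamma\le(20(q+1)+2)\,\psi\le22\log_2(4n)\,\psi.$$
Theorem 5 with $\eta=1$ and $\mathrm{opt}(T)=0$ completes the proof. ∎

### A.4 Proof of the Lower Bound in Theorem 2

Let $(j,k)$ attain the maximum in (2). Choose inputs $x_1,\dots,x_{\kappa k}$ and a shattered set $E$ with $|E|=\rho^*jk\le jk$.

**Case 1: $|E|<8j$.** Then $\rho^*<8/m$. By nontriviality, some space contains $h,h'$ that agree at an input $x$ and disagree at an input $x'$. Let $\mu$ give mass $1/(2m)$ to $x'$ and the rest to $x$. Let $T$ be uniform on the two tasks with marginal $\mu$ and labels $h$ or $h'$.

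With probability at least $1/2$ the target sample misses $x'$. Its label is then a fair bit, independent of all the data. The transfer error is at least $1/(8m)\ge\rho^*/64$.

**Case 2: $|E|\ge8j$.** Split the cells of $E$ in each row into groups of size at most $k$. This needs at most $j+|E|/k\le2j$ groups. Add empty groups to obtain $E_1,\dots,E_{2j}$, and let $i(a)$ be the row of $E_a$, chosen arbitrarily if $E_a$ is empty. Fix any input $x_0$ and define
$$\mu=\frac12\delta_{x_0}+\frac1{2\kappa k}\sum_{t=1}^{\kappa k}\delta_{x_t},\qquad \mu_a=\Big(1-\frac{|E_a|}{8k}\Big)\delta_{x_0}+\frac1{8k}\sum_{(i,t)\in E_a}\delta_{x_t}.$$
Since $\kappa\ge2$, we have $\mu_a\le\kappa\mu$.

For each $\sigma\in\{0,1\}^E$, fix a tuple $g^\sigma\in\mathbb H^{(j)}$ that shows the pattern $\sigma$ on $E$. Let $T_\sigma$ be uniform on $2j$ tasks, where task $a$ has marginal $\mu_a$ and labels $g^\sigma_{i(a)}$. This environment is realizable and $\kappa$-overlapping.

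Draw $\sigma$ uniformly, then the observed samples, and then a separate $m$-example target sample for each of the $2j$ tasks. Let $Y$ comprise all these data, including the task and column indices of every draw. Let $O\subseteq E$ be the set of cells drawn at least once. The indices, and hence $O$, are independent of $\sigma$.

A given cell occurs in the observed samples with probability at most
$$\min\Big\{\frac n{2j},\ \frac{n\tilde m}{16jk}\Big\}\le\frac12,$$
by the condition in (2). It occurs in its own task's target sample with probability at most $m/(8k)\le1/8$. Thus $\mathbb E|O|\le\frac58|E|$.

Given the indices, all labels in $Y$ are determined by $\sigma_O$ and the $j$ bits $g_i^\sigma(x_0)$. Measuring entropy in bits,
$$\mathrm{Ent}(\sigma\mid Y)\ge|E|-\tfrac58|E|-j\ge\tfrac14|E|.$$

For $e=(i,t)\in E_a$, let $p_e$ be the probability that the learner mispredicts $x_t$, given the observed samples and the target sample of task $a$. Let $\bar p$ be the average of the $p_e$. Fano's inequality for each bit, followed by concavity of the binary entropy $h_2$, gives
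$$\tfrac14|E|\le\sum_{e\in E}\mathrm{Ent}(\sigma_e\mid Y)\le|E|\,h_2(\bar p).$$
Since $h_2(0.04)<1/4$, we have $\bar p\ge0.04$. The transfer error, averaged over $\sigma$, is at least
$$\frac1{2j}\sum_{e\in E}\frac{p_e}{8k}=\frac{\bar p\,\rho^*}{16}\ge\frac{\rho^*}{400}.$$
The distribution $\mu$ does not depend on $\sigma$, so some $T_\sigma$ forces this error on the learner. ∎

### A.5 Replacing $\mu$ by an Unlabeled Sample

**Proposition 1.** *Let $K=n\tilde m+m+1$. In the realizable case, a learner that receives $U$ independent draws from $\mu$, in place of $\mu$ itself, attains the upper bound of Theorem 2 for overlap $\kappa+1$, plus $3K\sqrt{\kappa/U}$.*

Replacing $\kappa$ by $\kappa+1$ at most doubles $\rho^*$, as one sees by keeping the fullest columns.

*Proof.* To predict at a test input, shuffle it together with all labeled and unlabeled inputs into a vector $\mathbf v$ of length $N=U+K$. Run the learner of Theorem 5 with overlap $\kappa+1$ and the empirical distribution of $\mathbf v$ as reference.

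Condition on the tasks. Let $I_1,\dots,I_K$ be the positions of the labeled inputs and the test input. Let $f_t\le\kappa$ be the $\mu$-density of the task that produced the $t$-th of them. With respect to $\mu^N$ and counting measure, $(\mathbf v,I)$ has density
$$p=\frac{(N-K)!}{N!}\prod_tf_t(v_{I_t})$$
on distinct positions.

Consider an ideal experiment that first draws $\mathbf v\sim\mu^N$. With $Z_t=\frac1N\sum_uf_t(v_u)$, it then draws the positions independently according to
$$\Pr(I_t=u)=\frac1N\Big(\frac{f_t(v_u)}{\max\{1,Z_t\}}+(1-Z_t)_+\Big).$$
Labels come from each task's hypothesis. Given $\mathbf v$, this rule turns $T$ into a realizable environment that is $(\kappa+1)$-overlapping for the empirical distribution. The upper bound of Theorem 2 therefore holds in the ideal experiment.

The ideal density is at least $p\,\big(1-K^2/N-\sum_t(Z_t-1)_+\big)$. Under $p$, the unlabeled inputs are i.i.d. and $\mathrm{Var}_\mu f_t\le\kappa$, so $\mathbb E(Z_t-1)_+\le\sqrt{\kappa/U}+K\kappa/U$. The total variation distance between the two experiments is thus at most
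$$\min\Big\{1,\ K\sqrt{\kappa/U}+2K^2\kappa/U\Big\}\le3K\sqrt{\kappa/U}.$$
Since the loss lies in $[0,1]$, the proposition follows. ∎

## B Derivations for the Examples

**Corollary 3.** By Warren's theorem in the form given in [11], $d$ polynomials of degree at most two in $v\le d$ real variables have at most $(16ed/v)^v$ sign patterns. Shattering $d$ cells therefore requires $d\le9v$.

As in the counting of low-rank sign matrices [20], treat the $j$ heads and the $N$ feature vectors as free variables. This gives $d(j,N)\le9r(j+N)$ for any class of feature maps. Hence pairs in (2) with $j\ge n$ have density at most $9r/m+9\kappa r/n$.

For ReLU features, encode row $i$ by additional inputs $e_a=\mathbf 1[a\ne i]$. On any finite set of inputs, for large enough $c$, the network
$$\sum_{a\le j}\mathrm{ReLU}\big(\langle w_a,\phi(x)\rangle-c\,e_a\big)$$
is positive exactly when $\langle w_i,\phi(x)\rangle>0$. It has $W+O(jr)$ weights and constant depth. Constant-depth ReLU networks with $W'$ weights have VC dimension $O(W'\log W')$ [5]. So pairs with $j\le n$ and $jk\ge n\tilde m$ have density $\tilde O((W+nr)/(n\tilde m))$. Since $\tilde m\ge m$, the first claim follows.

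For linear features, we may instead treat the entries of the map as variables. Combining the two counts gives $d(j,N)\le9r(j+\min\{N,p\})$, which yields the upper bound.

For the lower bound, take standard basis vectors as inputs. Varying the heads shatters a $j\times\min\{r,N\}$ block, so $\rho(n,m)\ge\min\{1,r/m\}$. Fixing coordinate heads and varying the map shatters an $r\times\min\{N,p\}$ block. Hence
$$\rho(n,m)\ge\min\Big\{1,\frac rn\min\Big\{\kappa,\frac pm\Big\}\Big\},\qquad \rho\big(r,\lceil n\tilde m/r\rceil\big)\ge\min\Big\{1,\frac{pr}{2n\tilde m}\Big\}.$$
The largest of these three bounds matches the upper bound up to a constant. ∎

**Corollary 4.** A shattered set contains no full rectangle with $2^{v+1}$ rows and $v+1$ columns. Otherwise its rows could list all binary patterns, and a single space would shatter $v+1$ inputs.

The Kővári–Sós–Turán theorem [15] states that a subset of $[j]\times[N]$ with no $a\times t$ rectangle has at most $(a-1)^{1/t}Nj^{1-1/t}+(t-1)j$ cells. Also, each row of a shattered set has at most $v'$ cells. Therefore
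$$\rho(j,k)\le\min\big\{2\kappa j^{-1/(v+1)}+v/k,\ v'/k\big\}.$$
For a pair in (2) with $j\ge n_1$, the first expression is at most $2\epsilon$. If $j<n_1$, then $k\ge n\tilde m/j\ge v'/\epsilon$, and the second is at most $\epsilon$. ∎

**Corollary 5.** View a shattered set as a bipartite graph between rows and columns. Suppose it contains a cycle, and label one edge of the cycle 0 and the others 1. Rows that share a positive input must be the same set. All rows on the cycle are then equal, which contradicts the label 0. So the graph is a forest.

Each row also has at most $b$ cells. Conversely, giving each row its own columns shatters $\min\{N,jb\}$ cells. Thus
$$\min\{N,jb\}\le d(j,N)\le\min\{N+j,jb\}.$$
With $b=\tilde m$, pairs in (2) with $jk\ge n\tilde m$ have density at most $\min\{\kappa/j+1/m,\ j/n\}$. Pairs with $j\ge n$ have density at most $\kappa/n+1/m$. Both quantities are at most $\sqrt{\kappa/n}+1/m$.

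For the lower bound, $j=\lceil\sqrt{\kappa n}\rceil$ and $k=\lceil n\tilde m/j\rceil$ give density at least $\frac12\sqrt{\kappa/n}$. Nontriviality gives $\rho^*\ge1/m$. ∎
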